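# A Ray Condition for Generalized Mixed Equilibrium Problems and Demimetric Fixed Point Problems under Nonlinear Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a viscosity scheme for countably many generalized mixed equilibrium problems in a Hilbert space, subject to the constraint that $Bx$ be fixed by countably many demiclosed demimetric mappings of a smooth, strictly convex, reflexive Banach space. The known convergence theorem requires $B$ to be linear. We treat nonlinear $B$.

Suppose that $B$ is defined on the whole space and has a weak-to-norm sequentially continuous derivative. We prove that, with suitably vanishing steps, the scheme converges strongly for all consistent problems with a prescribed fixed point set $Q$ if and only if certain tangent rays of $B$ have distance zero from $Q$. Under boundedness and closedness assumptions, a uniform version of this condition suffices without the continuity hypothesis on the derivative. A quantitative version permits constant steps and contains the linear theorem. Among differentiable transformations whose range is not contained in a line, those that work for every $Q$ are exactly the linear-fractional ones.

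## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given $F:C\times C\to\mathbb R$, $\varphi:C\to\mathbb R$ and $A:C\to H$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $x\in C$ with
$$F(x,y)+\varphi(y)-\varphi(x)+\langle Ax,y-x\rangle\ge0\qquad\forall y\in C.\tag{1}$$
We write $\mathrm{GMEP}(F,\varphi,A)$ for its solution set. Equilibrium problems ($\varphi=0$, $A=0$) and variational inequalities ($F=0$, $\varphi=0$) are special cases.

Let $E$ be a smooth Banach space with duality mapping $J$. Following Takahashi [3], a mapping $T:E\to E$ with $\mathrm{Fix}(T)\ne\emptyset$ is *$k$-demimetric*, where $k<1$, if
$$\langle y-q,J(y-Ty)\rangle\ge\frac{1-k}{2}\|y-Ty\|^2\qquad\forall y\in E,\ q\in\mathrm{Fix}(T).\tag{2}$$
It is *demiclosed* if $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$ imply $Ty=y$.

The paper [1] approximates a point of
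$$\Gamma=\bigcap_{i=1}^\infty B^{-1}(\mathrm{Fix}(T_i))\cap\bigcap_{j=1}^\infty\mathrm{GMEP}(F,\varphi,A_j)$$
by the iteration
$$\begin{cases}z_n=x_n-\tau\sum_i\sigma_iB^*J(I-T_i)Bx_n,\\ y_n=\sum_j\delta_jK_{r_n}(I-r_nA_j)x_n,\\ x_{n+1}=P_C(\alpha_nf_nx_n+\beta_ny_n+\gamma_nz_n).\end{cases}\tag{3}$$
Here $K_r$ is the resolvent of $(F,\varphi)$, and the $f_n$ are contractions, as in the viscosity methods of Moudafi [4] and Aoyama and Kohsaka [5]. Theorem 3.1 of [1] gives strong convergence for $0<\tau<(1-\sup_ik_i)/\|B\|^2$. Although [1] poses its problem "under nonlinear transformations", the operator $B$ in that theorem is bounded and linear.

For linear $B$ between Hilbert spaces, knowledge of $\|B\|$ can be avoided [6] [7]. Recent schemes for countable families, without a transformation, are due to Uba [8] and Sulaver [9].

The work on nonlinear $B$ known to us concerns projections rather than general demimetric mappings. The equation $Bx=y$ is solved by the Landweber iteration under the tangential cone condition [10], and an anchored version appears in [11]. In finite dimensions, the inclusion $Bx\in Q$ is treated under hypotheses of convexity type by Li, Han and Zhang [12], and for quasilinear $B$, with an equilibrium constraint, by Yen, Huyen and Muu [13]. Xu, Chi, Yang and Lange [14] obtain stationary points of a proximity function for general smooth $B$.

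Replace $B^*$ in (3) by $B'(x_n)^*$. Two questions arise.

1) For which pairs $(B,Q)$ does the scheme converge for all demiclosed demimetric mappings with fixed point set $Q$?

2) Which transformations $B$ work for every $Q$, as linear ones do?

Our answers use the following notion.

**Definition 1.1** Let $U\subset H$ be open and convex, let $B:U\to E$ be Fréchet differentiable, and let $Q\subset E$ be closed and convex. For $x\in U$, $p\in B^{-1}(Q)$ and $0<t\le\infty$, put
$$\Delta_t(x;p,Q)=\inf\big\{\|Bx+sB'(x)(p-x)-q\|:\ s\in\mathbb R,\ 0\le s\le t,\ q\in Q\big\}.\tag{4}$$
The pair $(B,Q)$ satisfies the **ray condition** if $\Delta_\infty(x;p,Q)=0$ for all such $x$ and $p$.

Thus the image of the segment from $x$ to $p$ may bend, but its initial tangent ray must have distance zero from $Q$. For linear $B$ this ray reaches $Bp$ at $s=1$.

Theorem 3.2 extends the theorem of [1] to nonlinear $B$ under uniform forms of the ray condition, together with boundedness and closedness assumptions. For suitably vanishing steps, Theorem 3.4 answers Question 1 when $U=H$ and $B'$ is weak-to-norm sequentially continuous: the ray condition is necessary and sufficient. For the same steps, Theorem 3.5 answers Question 2 for every differentiable $B$ whose range is not contained in a line.

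## 2. Preliminaries

From now on $E$ is smooth, strictly convex and reflexive, so $J:E\to E^*$ is a bijection. Differentiability is meant in the Fréchet sense. A mapping is *completely continuous* if $u_n\rightharpoonup u$ implies that the images of $u_n$ converge in norm to the image of $u$. For $B'$ we use the operator norm.

The metric projection onto a nonempty closed convex set $Q\subset E$ satisfies
$$\langle P_Qy-q,J(y-P_Qy)\rangle\ge0\qquad\forall y\in E,\ q\in Q.\tag{5}$$
A nonexpansive self-mapping of $C$ is demiclosed and has a closed convex fixed point set. See [15] for these facts.

We assume that $\varphi$ is convex and lower semicontinuous, and that $F$ satisfies:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $F(\cdot,y)$ is weakly upper semicontinuous;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([3]) The fixed point set of a demimetric mapping of $E$ is closed and convex.

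**Lemma 2.2** ([16]) Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_nb_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.

The next lemma is the resolvent theorem of [17] [18], applied to $F(x,y)+\varphi(y)-\varphi(x)$.

**Lemma 2.3** For $r>0$ and $x\in H$ there is exactly one $z=K_rx\in C$ with
$$F(z,y)+\varphi(y)-\varphi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
The mapping $K_r$ is firmly nonexpansive.

A mapping $A:C\to H$ is *$\mu$-inverse strongly monotone* ($\mu$-ism) if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y\in C$. The following facts are standard.

**Lemma 2.4** Let $A$ be $\mu$-ism and put $S_r=K_r(I-rA)$. Then $\mathrm{Fix}(S_r)=\mathrm{GMEP}(F,\varphi,A)$ and
$$\|S_rx-S_ry\|^2\le\|x-y\|^2-\Big(1-\frac r{2\mu}\Big)\|(x-S_rx)-(y-S_ry)\|^2.\tag{6}$$
Moreover, $\|x-S_rx\|\le\|x-S_{r'}x\|$ for $0<r\le r'$.

*Proof.* The first claim follows from the definition of $K_r$. Put $d=(x-S_rx)-(y-S_ry)$ and $e=Ax-Ay$. Firm nonexpansiveness gives
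$$\|S_rx-S_ry\|^2\le\|x-y-re\|^2-\|d-re\|^2\le\|x-y\|^2-\|d\|^2+2r\big(\|d\|\|e\|-\mu\|e\|^2\big).$$
Maximizing over $\|e\|$ yields (6).

Now put $d=x-S_rx$ and $d'=x-S_{r'}x$. Test each of the two resolvent inequalities at the other point and add. By (A2), $\langle d-d',d/r-d'/r'\rangle\le0$. Hence
$$(\|d\|-\|d'\|)(\|d\|/r-\|d'\|/r')\le0,$$
which excludes $\|d\|>\|d'\|$. ∎

**Lemma 2.5** In Definition 1.1, fix $x\in U$ and $p\in B^{-1}(Q)$.

1) If $\Delta_t(x;p,Q)\ge\varepsilon>0$, there is a unit vector $y^*\in E^*$ with
$$\langle Bx+sB'(x)(p-x)-q,y^*\rangle\ge\varepsilon\qquad(0\le s\le t,\ q\in Q).\tag{7}$$

2) We have $\Delta_\infty(x;p,Q)=0$ if and only if, for every $y^*\in E^*$,
$$\inf_{q\in Q}\langle Bx-q,y^*\rangle>0\ \Longrightarrow\ \langle B'(x)(x-p),y^*\rangle>0.\tag{8}$$

*Proof.* The vectors in (4) form a convex set. Separating it from the open ball of radius $\varepsilon$ about $0$ gives 1).

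If $\Delta_\infty>0$, then taking $s=0$ and $s\to\infty$ in (7) shows that (8) fails. Conversely, if $y^*$ violates (8), then the left side of (7) has a positive lower bound over $s\ge0$ and $q\in Q$. Hence $\Delta_\infty>0$. ∎

## 3. Main Results

Fix an open convex set $U\subset H$ and a continuous mapping $B:U\to E$. A *problem* consists of the following data:

1) a nonempty convex set $C\subset U$, closed in $H$, with $F$ and $\varphi$ as in Section 2;

2) $\mu_j$-ism mappings $A_j:C\to H$ with $\mu=\inf_j\mu_j>0$;

3) demiclosed $k_i$-demimetric mappings $T_i:E\to E$, with $Q_i=\mathrm{Fix}(T_i)$, such that $\Gamma\ne\emptyset$;

4) contractions $f_n:C\to H$ with a common constant $v\in(0,1)$ that are stable on $\Gamma$, that is, $f_n=f_1$ on $\Gamma$.

As in [1], the parameters $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\sigma_i,\delta_j,r_n>0$ satisfy:

(i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

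(ii) $0<\liminf\beta_n\le\limsup\beta_n<1$ and $\alpha_n+\beta_n+\gamma_n=1$;

(iii) $\sum\sigma_i=\sum\delta_j=1$;

(iv) $0<a\le r_n\le b<2\mu$.

Given directions $g_i:C\to H$ and a point $x_1\in C$, define
$$\begin{cases}z_n=x_n-\sum_i\sigma_i\tau_{n,i}\,g_i(x_n),\\ y_n=\sum_j\delta_jK_{r_n}(I-r_nA_j)x_n,\\ x_{n+1}=P_C(\alpha_nf_nx_n+\beta_ny_n+\gamma_nz_n).\end{cases}\tag{9}$$
We use two step rules:

(S1) $\tau_{n,i}=\lambda_n/\max\{1,\|g_i(x_n)\|\}$, where $\lambda_n>0$, $\alpha_n/\lambda_n\to0$ and $\lambda_n^2/\alpha_n\to0$;

(S2) $\tau_{n,i}=\tau>0$.

For example, $\lambda_n=\alpha_n^{2/3}$ is allowed in (S1). For differentiable $B$ the directions are
$$g_i(x)=B'(x)^*J(I-T_i)Bx.\tag{10}$$

We say that (9) **solves** a problem if $\Gamma$ is closed and convex and, for every $x_1\in C$, the sequence $\{x_n\}$ converges strongly to the unique point $z_0=P_\Gamma f_1z_0$. We write $\rho_i(x)=\|Bx-T_iBx\|$.

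The first lemma combines the usual viscosity argument with the two step scales of iterative regularization [19].

**Lemma 3.1** Suppose that $\Gamma$ is closed and convex. Put $z_0=P_\Gamma f_1z_0$ and $\pi_i(x)=\langle g_i(x),x-z_0\rangle$. Assume that each $g_i$ is bounded on bounded sets, that $\pi_i\ge0$ on $C$, and that
$$u_n\in C,\quad u_n\rightharpoonup\xi,\quad\pi_i(u_n)\to0\quad\Longrightarrow\quad B\xi\in Q_i.\tag{P}$$
Use either (S1), or (S2) with $\tau\|g_i(x)\|^2\le2\theta\pi_i(x)$ for some $\theta\in(0,1)$ and all $i$ and $x\in C$. Then (9) solves the problem.

*Proof.* Put $s_n=\|x_n-z_0\|^2$, $w=f_1z_0-z_0$ and $S_{j,r}=K_r(I-rA_j)$. Let $\varepsilon_n=\lambda_n^2$ under (S1) and $\varepsilon_n=0$ under (S2). In both cases $\varepsilon_n/\alpha_n\to0$.

Expanding the square and using (6), we find $c>0$, independent of $n,i,j$, such that
$$\|x_n-\tau_{n,i}g_i(x_n)-z_0\|^2\le s_n-c\,\tau_{n,i}\pi_i(x_n)+\varepsilon_n,$$
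$$\|S_{j,r_n}x_n-z_0\|^2\le s_n-c\|x_n-S_{j,r_n}x_n\|^2.$$
In particular, both series in (9) converge absolutely. By convexity of the squared norm,
$$\beta_n\|y_n-z_0\|^2+\gamma_n\|z_n-z_0\|^2\le(1-\alpha_n)s_n-D_n+\varepsilon_n,\tag{11}$$
where
$$D_n=c\gamma_n\sum_i\sigma_i\tau_{n,i}\pi_i(x_n)+c\beta_n\sum_j\delta_j\|x_n-S_{j,r_n}x_n\|^2\ge0.$$

Stability gives
$$\|f_nx_n-z_0\|^2\le(v\sqrt{s_n}+\|w\|)^2\le vs_n+\frac{\|w\|^2}{1-v}.$$
Together with (11), this yields $s_{n+1}\le(1-(1-v)\alpha_n)s_n+M\alpha_n$ for a constant $M$. Hence $\{x_n\}$ and $\{f_nx_n\}$ are bounded.

Put $m_n=\alpha_n(f_nx_n-f_nz_0)+\beta_n(y_n-z_0)+\gamma_n(z_n-z_0)$. The projection inequality for $P_C$ gives
$$s_{n+1}\le\langle m_n+\alpha_nw,x_{n+1}-z_0\rangle\le\tfrac12\|m_n\|^2+\tfrac12s_{n+1}+\alpha_n\langle w,x_{n+1}-z_0\rangle.$$
Bounding $\|m_n\|^2$ by convexity and (11), we obtain
$$s_{n+1}\le\big(1-(1-v^2)\alpha_n\big)s_n+\alpha_nb_n,\qquad b_n=\frac{\varepsilon_n-D_n}{\alpha_n}+2\langle w,x_{n+1}-z_0\rangle.$$
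By Lemma 2.2, it suffices to prove that $\limsup b_n\le0$.

Suppose instead that $b_n\ge\varepsilon>0$ along a subsequence, on which we may assume $x_n\rightharpoonup\xi\in C$. All limits below are taken along this subsequence. We have $D_n=O(\alpha_n)$, while $\beta_n$ and $\gamma_n$ are bounded away from zero.

For fixed $i$, both step rules give $\tau_{n,i}/\alpha_n\to\infty$. Hence $\pi_i(x_n)\to0$, and $B\xi\in Q_i$ by (P). For fixed $j$, Lemma 2.4 gives
$$\|x_n-S_{j,a}x_n\|\le\|x_n-S_{j,r_n}x_n\|\to0.$$
Since $S_{j,a}$ is nonexpansive, it fixes $\xi$. Thus $\xi\in\Gamma$.

Next, $\|y_n-x_n\|^2=O(D_n)$. Also $\|z_n-x_n\|\le\lambda_n\to0$ under (S1), and $\|z_n-x_n\|^2=O(D_n)$ under (S2). Therefore $x_{n+1}-x_n\to0$, and
$$\limsup b_n\le2\langle f_1z_0-z_0,\xi-z_0\rangle\le0.$$
This is a contradiction. ∎

**Theorem 3.2** Let $B$ be differentiable, with $B'$ bounded on bounded subsets of $C$. Suppose that, for every $i$,
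$$u_n\in C,\quad u_n\rightharpoonup\xi,\quad Bu_n\rightharpoonup y\in Q_i\quad\Longrightarrow\quad B\xi\in Q_i.\tag{W}$$
Then (9), with the directions (10), solves the problem in each of the following cases.

(a) For every $i$ and $p\in\Gamma$, we have $\Delta_t(\cdot\,;p,Q_i)\to0$ as $t\to\infty$, uniformly on bounded subsets of $C$. The steps obey (S1).

(b) We have $k=\sup_ik_i<1$, and there are $L,t\in(0,\infty)$ such that $\|B'(x)\|\le L$ and $\Delta_t(x;p,Q_i)=0$ for all $x\in C$, $p\in\Gamma$ and $i$. The steps obey (S2) with
$$0<\tau<\frac{1-k}{tL^2}.$$

*Proof.* In both cases (8) holds for $x\in C$, $p\in\Gamma$ and $Q=Q_i$.

The sets $\mathrm{GMEP}(F,\varphi,A_j)$ are closed and convex by Lemma 2.4, and $B$ is continuous. So $\Gamma$ is closed. Let $x$ lie strictly between $p,p'\in\Gamma$, and suppose that $Bx\notin Q_i$. Choose $y^*$ satisfying the premise of (8). Then $B'(x)^*y^*$ has positive inner product with both $x-p$ and $x-p'$. This is impossible, because these vectors have opposite directions. Hence $\Gamma$ is convex.

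We now verify the hypotheses of Lemma 3.1. By the mean value inequality, $B$ is bounded on bounded subsets of $C$. By (2),
$$\rho_i(x)\le\frac{2}{1-k_i}\|Bx-Bz_0\|,$$
so $g_i$ is bounded on bounded sets.

Put $y^*=J(I-T_i)Bx$. If $y^*=0$, then $\pi_i(x)=0$. Otherwise (2) and (8) give $\pi_i(x)>0$. For $0\le s\le t<\infty$ and $q\in Q_i$, it follows that
$$t\pi_i(x)\ge s\pi_i(x)=\langle Bx-q,y^*\rangle-\langle Bx+sB'(x)(z_0-x)-q,y^*\rangle.$$
Using (2) and optimizing over $s$ and $q$, we get
$$t\pi_i(x)\ge\rho_i(x)\Big(\frac{1-k_i}{2}\rho_i(x)-\Delta_t(x;z_0,Q_i)\Big).\tag{12}$$

Let $u_n\rightharpoonup\xi$ in $C$ with $\pi_i(u_n)\to0$. By (12),
$$\limsup_n\rho_i(u_n)\le\frac2{1-k_i}\sup_n\Delta_t(u_n;z_0,Q_i)\qquad\text{for every finite }t.$$
Hence $\rho_i(u_n)\to0$. A subsequence of $\{Bu_n\}$ converges weakly, and its limit lies in $Q_i$ by demiclosedness. Now (W) gives (P).

This proves (a). In case (b), (12) also gives
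$$\tau\|g_i(x)\|^2\le\tau L^2\rho_i(x)^2\le2\theta\pi_i(x),\qquad\theta=\frac{\tau tL^2}{1-k}<1,$$
so Lemma 3.1 applies again. ∎

When the ray condition fails, no choice of steps repairs the scheme.

**Lemma 3.3** Let $B$ be differentiable, and suppose that $(B,Q)$ violates the ray condition. Then there are a problem with $Q_i=Q$ for all $i$ and a point $x\in C\setminus\Gamma$ such that (9)–(10), started at $x$, stays at $x$ for either step rule.

*Proof.* Choose $x\in U$ and $p\in B^{-1}(Q)$ with $\varepsilon=\Delta_\infty(x;p,Q)>0$. By (7), there is a unit vector $y^*$ with
$$\langle Bx-q,y^*\rangle\ge\varepsilon\quad(q\in Q),\qquad\langle B'(x)(p-x),y^*\rangle\ge0.$$
Put $\chi(y)=\max\{0,1-2\|y-Bx\|/\varepsilon\}$ and define
$$G(y)=(1-\chi(y))J(y-P_Qy)+\chi(y)\frac\varepsilon2y^*,\qquad Ty=y-J^{-1}G(y).$$
If $\chi(y)>0$, then $\langle y-q,y^*\rangle\ge\varepsilon/2$ for all $q\in Q$, and so $d(y,Q)\ge\varepsilon/2$. By (5) and convexity, for all $y\in E$ and $q\in Q$,
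$$\langle y-q,G(y)\rangle\ge(1-\chi(y))\,d(y,Q)^2+\chi(y)\frac{\varepsilon^2}4\ge\|G(y)\|^2.\tag{13}$$

On the bounded set $\{\chi>0\}$, the middle term is at least $\varepsilon^2/4$. Taking $q=Bp$ shows that $\|G\|$ is bounded away from zero there. Elsewhere $T=P_Q$. Therefore $\mathrm{Fix}(T)=Q$, and $T$ is demiclosed because $d(\cdot,Q)$ is weakly lower semicontinuous. By (13), $T$ is $(-1)$-demimetric.

Take $C=[x,p]$, $F=0$, $\varphi=0$, $A_j=0$, $T_i=T$ and $f_n\equiv x$. Then $p\in\Gamma$ and $x\notin\Gamma$. If $x_n=x$, then
$$x_{n+1}=P_C\big(x-c_nB'(x)^*y^*\big)$$
for some $c_n>0$. This point equals $x$, since $\langle B'(x)^*y^*,p-x\rangle\ge0$. ∎

The next theorem closes the gap between the pointwise condition of Lemma 3.3 and the uniform condition of Theorem 3.2. Its hypothesis on $B'$ holds for every bounded linear operator, compact or not. It also holds for every $C^1$ mapping on a finite-dimensional $H$.

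**Theorem 3.4** Let $B:H\to E$ be differentiable, with $B'$ completely continuous. Use (9) with (10) and (S1).

1) If every pair $(B,Q_i)$ satisfies the ray condition, then the scheme solves the problem.

2) Let $Q$ be closed and convex with $B^{-1}(Q)\ne\emptyset$. The scheme solves every problem in which all $Q_i$ equal $Q$ if and only if $(B,Q)$ satisfies the ray condition.

*Proof.* Part 2) follows from part 1) and Lemma 3.3. For part 1), we verify the hypotheses of Theorem 3.2(a).

Bounded sequences in $H$ have weakly convergent subsequences, so $B'$ is bounded on bounded sets. Fix $p\in\Gamma$. Given $u_n\rightharpoonup\xi$ and $\nu\in\mathbb R$, put
$$u_n^\nu=\xi+\nu(u_n-\xi),\qquad w_n=B'(\xi)(u_n-\xi),\qquad e=B'(\xi)(\xi-p).$$
Any points chosen from the segments $[\xi,u_n^\nu]$ converge weakly to $\xi$. Hence the supremum of $\|B'(\cdot)-B'(\xi)\|$ over these segments tends to zero. By the mean value inequality,
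$$Bu_n^\nu=B\xi+\nu w_n+o(1),\qquad B'(u_n^\nu)(u_n^\nu-p)=e+\nu w_n+o(1)\tag{14}$$
in norm. In particular $Bu_n\rightharpoonup B\xi$, which gives (W).

Suppose that the uniform convergence in (a) fails for $p$ and some $Q=Q_i$. Then there are $\varepsilon>0$, $t_n\to\infty$ and $u_n\rightharpoonup\xi$ with $\Delta_{t_n}(u_n;p,Q)\ge\varepsilon$. Choose unit vectors $y_n^*$ as in (7). Taking $s=0$ gives
$$\inf_{q\in Q}\langle Bu_n-q,y_n^*\rangle\ge\varepsilon.$$
Using (8), and then (7) with $s=t_n$ and $q=Bp$, we get
$$0<\langle B'(u_n)(u_n-p),y_n^*\rangle\le\frac{\|Bu_n-Bp\|}{t_n}\to0.$$

Pass to a subsequence on which $\langle w_n,y_n^*\rangle\to\omega$. Comparing (14) with its case $\nu=1$, we obtain, for every $\nu\in\mathbb R$,
$$\liminf_n\,\inf_{q\in Q}\langle Bu_n^\nu-q,y_n^*\rangle\ge\varepsilon+(\nu-1)\omega,\tag{15}$$
$$\lim_n\langle B'(u_n^\nu)(u_n^\nu-p),y_n^*\rangle=(\nu-1)\omega.\tag{16}$$

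*Case 1: $\omega\ne0$.* Choose $\nu$ with $(\nu-1)\omega=-\varepsilon/2$. For large $n$, (15) and (16) contradict (8) at the point $u_n^\nu$.

*Case 2: $\omega=0$.* Take $\nu=0$, so that $u_n^\nu=\xi$. For all $s\ge0$ and $q\in Q$, (15) and (16) give
$$\|B\xi-se-q\|\ge\liminf_n\langle B\xi-se-q,y_n^*\rangle\ge\varepsilon.$$
Thus $\Delta_\infty(\xi;p,Q)\ge\varepsilon$, contrary to the ray condition.

Both cases are impossible, so Theorem 3.2(a) applies. ∎

**Theorem 3.5** Let $B:U\to E$ be differentiable, and suppose that $B(U)$ is not contained in a line. Then (9), with (10) and (S1), solves every problem if and only if
$$Bx=\frac{Mx+e}{\ell(x)}\qquad(x\in U),\tag{17}$$
where $M:H\to E$ is bounded and linear, $e\in E$, and $\ell$ is a continuous affine function that is positive on $U$. For $U=H$, this means that $B$ is affine.

*Proof.* Suppose that (17) holds. Differentiation gives
$$B'(x)(p-x)=\frac{\ell(p)}{\ell(x)}(Bp-Bx).$$
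So the ray in (4) reaches $Bp$ at $s=\ell(x)/\ell(p)$. On each bounded subset of $C$, the function $\ell$ is bounded above and, by weak compactness, bounded away from zero. Hence $B'$ is bounded there, and $\Delta_t$ vanishes there for large $t$. Also $B$ is weakly sequentially continuous on $C$. Theorem 3.2(a) applies.

Conversely, suppose that every problem is solved. By Lemma 3.3, the ray condition holds for every closed convex $Q$. The convexity argument in the proof of Theorem 3.2 then shows that every such $B^{-1}(Q)$ is convex.

The class (17) is invariant under translations of $H$ and $E$. We may therefore assume that $0\in U$ and $B0=0$. Put $M=B'(0)$. The ray condition with $x=0$ and $Q=\{Bp\}$ shows that $Bp$ is a nonnegative multiple of $Mp$. In particular, $M$ has rank at least two.

If $Bp=0$, then $B$ vanishes on $[0,p]$ by convexity of $B^{-1}(0)$, so $Mp=0$. Consequently, on the open set $U_0=\{p\in U:Mp\ne0\}$ we can write
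$$Bp=Mp/\ell_0(p),\qquad\ell_0(p)>0.$$
The function $\ell_0$ is differentiable, since locally it equals $\langle Mp,y^*\rangle/\langle Bp,y^*\rangle$ for a suitable $y^*$.

Fix $p\in U_0$, and let $q\in U$ be such that $Mp$ and $Mq$ are linearly independent. For $s\in[0,1]$, the point $p_s=(1-s)p+sq$ lies in $U_0$, and
$$Bp_s=\frac{(1-s)\ell_0(p)\,Bp+s\,\ell_0(q)\,Bq}{\ell_0(p_s)}.$$
Since $B^{-1}([Bp,Bq])$ is convex, $Bp_s$ lies on $[Bp,Bq]$. The vectors $Bp$ and $Bq$ are independent, so their coefficients sum to one. Thus $\ell_0$ is affine on $[p,q]$, and
$$\ell_0(q)=\ell(q):=\ell_0(p)+\ell_0'(p)(q-p).$$

The excluded points $q$ lie in a proper closed subspace, so the others are dense in $U$. By continuity, $\ell(q)Bq=Mq$ and $\ell(q)\ge0$ throughout $U$. A nonzero affine function that is nonnegative on an open set is positive there. This proves (17). Finally, an affine function that is positive on all of $H$ is constant. ∎

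**Remark 3.6** These results relate to earlier work as follows.

- Theorem 3.2(b) contains Theorem 3.1 of [1], with the same iteration and the same step bound. For linear $B$, take $t=1$ and $L=\|B\|$.
- Theorem 3.2(a) and Theorem 3.4 require neither a global bound on $B'$ nor $\sup_ik_i<1$.
- The last part of the proof of Theorem 3.5 is a differentiable form of the classical principle that segment-preserving maps are projective; see [20]. The contribution here is the equivalence with convergence.
- The tangential cone condition of [10], namely $\|Bp-Bx-B'(x)(p-x)\|\le\eta\|Bp-Bx\|$, does not suffice for general demimetric mappings, however small $\eta>0$ is. Every sufficiently small $C^1$ perturbation of the identity of $\mathbb R^2$ satisfies it. By Theorem 3.5, every nonaffine one fails on some problem.

## 4. Extensions of the Main Results

The necessity in Theorem 3.4 concerns all mappings with a given fixed point set. For one particular mapping, less may suffice.

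**Corollary 4.1** Let $B:H\to E$ be differentiable, with both $B$ and $B'$ completely continuous. Let $T$ be continuous, demimetric and demiclosed. Then (9), with (10) and (S1), solves every problem in which all $T_i$ equal $T$ if and only if
$$\langle B'(x)(x-p),J(I-T)Bx\rangle>0\quad\text{whenever }Bx\notin\mathrm{Fix}(T),\ Bp\in\mathrm{Fix}(T).\tag{18}$$

*Proof.* If (18) fails at $(x,p)$, the last paragraph of the proof of Lemma 3.3 applies with this $T$ and $y^*=J(I-T)Bx$.

Suppose that (18) holds. As in Theorem 3.2, $\Gamma$ is closed and convex, $g_i$ is bounded on bounded sets, and $\pi_i\ge0$. Let $u_n\rightharpoonup\xi$. Then $Bu_n\to B\xi$, so $w_n\to0$ in (14), and
$$B'(u_n)(u_n-z_0)\to B'(\xi)(\xi-z_0).$$
In a smooth space, $J$ is norm-to-weak* continuous [15]. Hence $\pi_i(u_n)\to\pi_i(\xi)$, and (18) gives (P). Lemma 3.1 applies. ∎

For a constant mapping $T$, the tangential cone condition with $\eta<1$ implies (18).

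We next treat transformations that need not be differentiable. The normal directions and the ball argument in the following proof come from quasiconvex optimization [21] [22].

**Corollary 4.2** Let $B:U\to E$ be continuous and bounded on bounded subsets of $C$. Suppose that $B^{-1}(S)$ is convex for every closed half-space $S$ containing some $Q_i$. Put $g_i(x)=0$ if $Bx\in Q_i$. Otherwise, let $g_i(x)$ be a unit vector satisfying $\langle g_i(x),u-x\rangle\le0$ for all $u$ in
$$O_i(x)=\{u\in U:\langle Bu-Bx,J(I-T_i)Bx\rangle<0\}.$$
Such vectors exist, and (9) with (S1) solves the problem.

*Proof.* Each $Q_i$ is the intersection of the closed half-spaces containing it, so $\Gamma$ is closed and convex.

Let $Bx\notin Q_i$. By (2), $O_i(x)$ is an increasing union of preimages of such half-spaces. It is therefore open and convex, contains $z_0$ and omits $x$. Separation provides $g_i(x)$, and $\pi_i(x)\ge0$.

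Given $\varepsilon>0$, choose a closed ball in $U$, with centre $z_0$ and radius $\delta>0$, on which $\|Bu-Bz_0\|<(1-k_i)\varepsilon/2$. If $\rho_i(x)\ge\varepsilon$, then (2) shows that this ball lies in $O_i(x)$. Taking $u=z_0+\delta g_i(x)$ gives $\pi_i(x)\ge\delta$.

Thus the hypotheses of (P) imply $\rho_i(u_n)\to0$. By reflexivity and demiclosedness, $Bu_n\rightharpoonup y\in Q_i$ along a subsequence. If $B\xi\notin Q_i$, choose a closed half-space $S$ that omits $B\xi$ and contains $Q_i$ in its interior. The subsequence eventually lies in the closed convex set $C\cap B^{-1}(S)$. Then so does $\xi$, a contradiction. Hence (P) holds and Lemma 3.1 applies. ∎

The last corollary needs no uniform ray condition. In exchange, each direction requires a nearest point in a set that may be nonconvex.

**Corollary 4.3** Let $B$ be weakly sequentially continuous on $C$ and uniformly continuous on bounded subsets of $C$. Suppose that
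$$B([x,p])\subset\overline{\mathrm{co}}\,(\{Bx\}\cup Q_i)\qquad\text{for all }x\in C,\ p\in\Gamma,\ i\in\mathbb N.\tag{19}$$
Put $g_i(x)=x-u$, where $u$ is a nearest point to $x$ in
$$W_i(x)=\Big\{u\in C:\langle Bx-Bu,J(I-T_i)Bx\rangle\ge\frac{1-k_i}2\rho_i(x)^2\Big\}.$$
Then (9) with (S2) solves the problem for every $\tau\in(0,2)$. For differentiable $B$, (19) follows from the ray condition for the pairs $(B,Q_i)$.

*Proof.* The set $\Gamma$ is closed, and taking $x\in\Gamma$ in (19) shows that it is convex. The set $W_i(x)$ contains $z_0$ and is weakly sequentially closed, so a nearest point $u$ exists.

By (2), $W_i(x)$ is the preimage in $C$ of a closed convex set containing $Q_i$. By (19), it contains $[u,z_0]$. Hence $\langle x-u,z_0-u\rangle\le0$, that is, $\pi_i(x)\ge\|g_i(x)\|^2$. In particular, $\|g_i(x)\|\le\|x-z_0\|$.

Moreover, $\frac{1-k_i}2\rho_i(x)\le\|Bx-Bu\|$. Under the hypotheses of (P), uniform continuity therefore gives $\rho_i(u_n)\to0$. Weak continuity and demiclosedness give $B\xi\in Q_i$. Lemma 3.1 applies with $\theta=\tau/2$.

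Finally, let $B$ be differentiable and suppose that (19) fails. By separation, some function $s\mapsto\langle B(p+s(x-p)),y^*\rangle$ has a maximum on $[0,1]$ that is attained in $(0,1)$ and exceeds $\sup_{q\in Q_i}\langle q,y^*\rangle$. Its derivative vanishes there, contrary to (8). ∎

## 5. Examples

**Example 5.1** (Convexity with respect to a cone.) Let $\mathcal K\subset E$ be a closed convex cone with $Q_i-\mathcal K\subset Q_i$ for all $i$. Let $B$ be differentiable, with
$$B((1-s)x+sp)\in(1-s)Bx+sBp-\mathcal K\qquad(x,p\in U,\ 0\le s\le1).$$
Differentiating at $s=0$ gives $Bx+B'(x)(p-x)\in Bp-\mathcal K$. Hence $\Delta_1(x;p,Q_i)=0$ for $p\in\Gamma$. The set $\{(x,y)\in C\times E:Bx\in y-\mathcal K\}$ is closed and convex, hence weakly closed, and this gives (W).

If $\|B'\|\le L$ on $C$ and $k=\sup_ik_i<1$, Theorem 3.2(b) permits every constant step $0<\tau<(1-k)/L^2$.

**Example 5.2** (Saturating measurements.) Let $E=\ell^r$ with $1<r<\infty$, and let $Q$ be its nonpositive cone. Take a positive sequence $(c_m)\in\ell^r$ and a consistent system $\langle a_m,x\rangle\le b_m$ with $\|a_m\|\le1$. Put
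$$(Bx)_m=c_m\,\psi(\langle a_m,x\rangle-b_m),\qquad\psi(s)=\frac{s_+^2}{1+s_+^2}.$$
Since $\psi'$ is bounded and Lipschitz, $B$ is differentiable. By dominated convergence, $B'$ is completely continuous.

If $y^*$ satisfies the premise of (8), then $y^*\ge0$, and $y_m^*>0$ for some $m$ with $\langle a_m,x\rangle>b_m$. For $p\in B^{-1}(Q)$, the series
$$\langle B'(x)(x-p),y^*\rangle=\sum_my_m^*c_m\,\psi'(\langle a_m,x\rangle-b_m)\,\langle a_m,x-p\rangle$$
has nonnegative terms, one of them positive. So the ray condition holds, and Theorem 3.4 applies to all demiclosed demimetric mappings with fixed point set $Q$.

The convexity hypothesis of Corollary 4.2 can fail here. Let $a_1,a_2$ be orthonormal and $b_1=b_2=0$. The preimage of the half-space $\{y:y_1/c_1+y_2/c_2\le1\}$ contains $4a_1$ and $4a_2$, but not their midpoint.

**Example 5.3** (Complete continuity cannot be omitted from Theorem 3.4.) Let $C=H=\ell^2$, with orthonormal basis $e_0,e_1,\dots$. Take $E=\mathbb R$, $T_i=0$, $F=0$, $\varphi=0$, $A_j=0$ and $f_n\equiv e_0$. Choose
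$$\alpha_n=\frac1{n+63},\qquad\lambda_n=\alpha_n^{2/3},\qquad\gamma_n=\frac12,\qquad\beta_n=\frac12-\alpha_n.$$
Let $u(t)$ run at unit speed along the quarter circles from $e_1$ to $e_2$, from $e_2$ to $e_3$, and so on. Put
$$\bar x_n=\frac14\Big(e_0+u\Big(\sum_{m<n}\alpha_m\Big)\Big),\qquad d_n=\bar x_n-\bar x_{n+1}+\alpha_n(e_0-\bar x_n),\qquad G_n=\frac{16\,d_n}{\lambda_n}.$$
Then $\|\bar x_n\|^2=1/8$, $\|d_n\|\le2\alpha_n$ and $\langle d_n,\bar x_n\rangle\ge\alpha_n/8$. Thus $\|G_n\|\le8$ and $\langle G_n,\bar x_n\rangle>0$.

The points $\bar x_n$ are distinct and have no norm-convergent subsequence. For sufficiently small radii $\varepsilon_n\to0$, the closed balls about them are therefore disjoint and form a locally finite family. Choose smooth logarithmic cutoffs $\chi_n:[0,\infty)\to[0,1]$ that equal $1$ near $0$, vanish on $[\varepsilon_n,\infty)$ and satisfy $|s\chi_n'(s)|\le\varepsilon_n$. Define
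$$Bx=\|x\|^2+\sum_n\chi_n(\|x-\bar x_n\|)\,\langle G_n-2\bar x_n,x-\bar x_n\rangle.$$

The function $B$ is smooth. On the $n$th ball, $|Bx-\|x\|^2|\le9\varepsilon_n$, and $\nabla B(x)$ lies within $11\varepsilon_n$ of the segment $[2\bar x_n,G_n]$. So $\nabla B$ is bounded on bounded sets. If the radii are small enough, then
$$Bx\ge\tfrac12\|x\|^2,\qquad\langle\nabla B(x),x\rangle>0\quad(x\ne0).$$
Consequently $\Gamma=\{0\}$, and both (W) and the ray condition hold.

However, $g_i(\bar x_n)=G_n/8$ has norm at most $1$. Hence (9) with (S1) sends $\bar x_n$ to
$$\bar x_n+\alpha_n(e_0-\bar x_n)-d_n=\bar x_{n+1}.$$
Started at $\bar x_1$, the iterates converge weakly to $e_0/4\notin\Gamma$.

## 6. Conclusion

The convergence theorem of [1] extends to nonlinear transformations. For transformations on $H$ with completely continuous derivative, the ray condition describes exactly when the scheme with steps (S1) solves all problems with a given fixed point set. If the fixed point sets are unrestricted and the range is not contained in a line, the admissible differentiable transformations are exactly the linear-fractional ones. For a prescribed fixed point set and a general differentiable transformation, we have a necessary condition (Lemma 3.3) and a sufficient one (Theorem 3.2). Example 5.3 shows that the necessary condition alone is not enough in that generality.
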